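# When Are a Few Moments Enough? A Dichotomy for ReLU and Piecewise Polynomial Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching estimates a graphon by fitting a neural network to finitely many motif densities. For a fixed set of motifs, its general error bound does not tend to zero as the data grow. The underlying question is whether finitely many densities can determine the graphon at all. We answer this question for every graphon computed by a ReLU network, and more generally for every graphon that is piecewise polynomial on polygons. Such a graphon is determined, among all graphons, by finitely many motif densities if and only if there is no interval of latent positions on which its rows are a non-constant polynomial function of the position. The criterion can be read off the creases of the graphon. It holds for $|x-y|$, and for a random one-hidden-layer network except with probability exponentially small in the width. When it holds, moment matching with one fixed set of motifs is consistent. When it fails, every finite set of motifs admits a wrong exact fit. We also show that the required motif size cannot be bounded in terms of the architecture.

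## 1 Introduction

Graphons are the standard nonparametric model for dense networks, and motif densities are their moments. The full sequence of moments determines a graphon up to relabeling [3, 4]. An estimator, however, uses only finitely many of them.

Ramezanpour et al. [13] proposed MomentNet, which trains an implicit neural representation (INR) to match the densities of a few motifs. With nine motifs, it performs well on continuous graphons such as $|x-y|$. Its guarantee comes from the inverse counting lemma [4] and gives cut distance $O(1/\sqrt{\log k})$ for motifs on $k$ nodes. For fixed $k$ this bound stays away from zero, however much data are available. So must any bound that holds for all graphons, since some graphons are not determined by any finite set of densities.

To know when the method can recover its target, one must know which neural graphons are determined by finitely many densities. Such graphons are called *finitely forcible*. They are rare in the space of all graphons, and even non-constant polynomials fail to be finitely forcible [12]. We show that for ReLU networks there is exactly one obstruction, and that wide random networks avoid it.

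The paper makes three contributions.

1. We characterize finite forcibility for all graphons that are piecewise polynomial on polygons, including ReLU networks of any depth and width. No genericity, monotonicity or continuity is assumed.
2. We deduce when moment matching with a fixed set of motifs is consistent in this class, and we verify the criterion for random networks.
3. We show that networks with three hidden neurons can require arbitrarily large motifs.

Section 2 gives the background and states the problem. Section 3 presents the characterization, Section 4 its consequences, and Section 5 its limitations. All proofs are in the appendices.

## 2 Background, Related Works and Problem Formulation

**Graphons and motif densities.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its *row* at $x$ is the function $W(x,\cdot)$. The density of a simple graph $F$ is

$$t(F,W)=\int_{[0,1]^{V(F)}}\prod_{ij\in E(F)}W(x_i,x_j)\,dx .$$

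The induced density $t'(F,W)$ has an additional factor $1-W(x_i,x_j)$ for each non-edge. Two graphons are *equivalent* if all their densities agree. This happens exactly when their cut distance $d_{\rm cut}$ is zero. The space of equivalence classes is compact, and densities are continuous on it [4, 9].

We say that $W$ is *$k$-forcible* if every graphon with the same densities of graphs on at most $k$ nodes is equivalent to $W$. It is *finitely forcible* if it is $k$-forcible for some $k$.

**Implicit neural representations.** An INR models a graphon by a neural network with input $(x,y)$ [1, 13, 14]. We call a function *piecewise polynomial* if it agrees with a polynomial on each open cell of a finite arrangement of affine hyperplanes. A *ReLU graphon* is a graphon computed by a ReLU network with affine output, so it is continuous and piecewise linear. Piecewise polynomial graphons also include splines and stochastic block models.

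**Finite forcibility.** The method of moments for network models goes back to [2]. Lovász and Sós [10] proved that step graphons are finitely forcible. So are the half graphon and, more generally, indicators of regions cut out by monotone symmetric polynomials [7, 12]. Lovász and Szegedy [12] showed that non-constant polynomial graphons are not, and asked whether any non-constant continuous kernel is. Zhang [15] recently answered this by constructing real-analytic examples. Cooper, Král' and Martins [5] showed that every graphon sits inside a specially built finitely forcible one. On the negative side, Dharmawan and Chin [6] describe the bounded-order ambiguity of a family of latent structure models through quadrature rules. These results do not decide finite forcibility for a general ReLU graphon.

We borrow several devices from [12]: squaring rooted identities, extending them to typical rows, and passing to a power of the graphon operator. The compact space of rows comes from [11].

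**Problem formulation.**

**Problem 1.** *Given a piecewise polynomial graphon $W$, decide whether finitely many motif densities determine $W$ among all graphons.*

The competing graphons are arbitrary measurable functions. The answer therefore applies to a fitted network of any size.

## 3 Identifiability from Finitely Many Moments

### 3.1 Free intervals and creases

An open interval $I\subset[0,1]$ is *free* for $W$ if

$$W(x,y)=\sum_{j=0}^d x^j a_j(y)\quad\text{for almost all }(x,y)\in I\times[0,1],\tag{1}$$

where $a_1,\dots,a_d$ are not all zero almost everywhere.

A *crease* is a segment separating two cells on which $W$ is given by different polynomials. It is *oblique* if it is neither horizontal nor vertical. An oblique crease gives the row $W(x,\cdot)$ a breakpoint that moves with $x$.

### 3.2 Theoretical characterization

**Theorem 1 (Dichotomy).** *For a piecewise polynomial graphon $W$, the following are equivalent.*

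1. *$W$ is finitely forcible.*
2. *$W$ has no free interval.*
3. *For all but finitely many $x$, either the vertical line through $x$ crosses an oblique crease, or the rows of $W$ are constant near $x$.*

*If these conditions fail, then for every $k$ there is an inequivalent piecewise polynomial graphon with the same densities on at most $k$ nodes. It can be taken continuous and piecewise linear if $W$ is.*

The proof is in Appendix A. The theorem contains the forcibility of step graphons and of the half graphon, as well as the non-forcibility of polynomials. It also shows that $\min(x,y)$, $|x-y|$ and $1-|x-y|$ are finitely forcible. The last two are benchmarks 10 and 11 of [13]. Benchmarks 1 and 4, namely $xy$ and $(x+y)/2$, fall on the other side.

Necessity is elementary: on a free interval, small motifs see only a few moments of the latent distribution. For sufficiency, let $U$ be any graphon that shares many densities with $W$. Polynomial identities between rooted densities pass from $W$ to $U$. Inequalities need not, so the cells of $W$ cannot be transferred directly. We proceed in three steps.

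**Step 1: Local coordinates.** An oblique crease makes an even power of $W$ singular along the diagonal. From this singularity we build a rooted density that detects when one point lies between two others. Two of its integrals are polynomials of coprime degrees, so the latent position is a rational function of rooted densities. Positivity then forces $U$ to contain curves of rows that carry the correct measure.

**Step 2: Anchors.** These curves determine the entire law of any finite list of one-variable rooted densities. Hence prescribed points of $W$ have exact counterparts in $U$.

**Step 3: Finiteness.** With enough such points fixed, only finitely many graphons $U$ remain. Finitely many further motifs separate $W$ from the others.

## 4 Consequences for Moment Matching

Suppose we observe $P$ independent graphs on $n\ge k$ nodes, sampled from $W$. Let $\mathcal F$ be the set of connected graphs on at most $k$ nodes. For $F\in\mathcal F$, let $m_F$ be the fraction of ordered tuples of distinct nodes that induce the labeled graph $F$, averaged over the observed graphs.

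**Corollary 1 (Consistency with fixed motifs).** *Let $W$ be piecewise polynomial with no free interval. There is a $k$, depending only on $W$, with the following property. For every $\varepsilon>0$ there is an $\eta>0$ such that, with probability at least*

$$1-2|\mathcal F|\exp(-2\eta^2nP/k^2),$$

*the set of graphons $\hat W$ with $\max_{F\in\mathcal F}|t'(F,\hat W)-m_F|\le\eta$ contains $W$ and lies within cut distance $\varepsilon$ of $W$.*

The motif size does not depend on $\varepsilon$. In particular, sufficiently many graphs of the fixed size $k$ recover $W$ to any accuracy.

**Corollary 2 (Typical networks).** *Let $g(x,y)=\sum_{j=1}^m c_j(a_jx+b_jy+e_j)_+$, where the vectors $(a_j,b_j,c_j,e_j)$ are i.i.d. with an everywhere positive density. Let $W=\alpha+\beta\,(g(x,y)+g(y,x))$, with $\alpha$ and $\beta\ne0$ chosen so that $W$ is a graphon. Then $W$ is finitely forcible with probability at least $1-e^{-cm}$, where $c>0$ depends only on the density.*

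The motif size must depend on the weights.

**Proposition 1 (No bound from the architecture).** *For $0<h<1/4$, the graphon $W_h(x,y)=(h-|x-y|)_+$ is computed by three ReLU neurons and is finitely forcible. It is not $k$-forcible for any $k<1/(2h)$.*

These three statements are proved in Appendix B.

## 5 Conclusions

For ReLU and piecewise polynomial graphons, a free interval is the only obstruction to recovery from finitely many motif densities. This identifies the targets in the class for which moment matching can be consistent without enlarging its motif set.

The proof uses compactness, so it gives neither an explicit $k$ nor a rate for $\eta$ in terms of $\varepsilon$. In particular, it does not show that the nine motifs of [13] suffice, or that gradient descent finds a good fit. Curved creases and non-polynomial activations are outside its scope.

## A Proof of Theorem 1

### A.1 Supporting lemmas

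**The row space.** Let $U$ be a graphon with integral operator $T_U$. Its rows $u_x=U(x,\cdot)$ lie in $\{u\in L^2:0\le u\le1\}$, which is compact and metrizable in the weak topology. Let $\nu$ be the law of $u_x$ and let $S_U$ be its support. For $u,v\in S_U$, put

$$M(u,v)=\langle u,T_Uv\rangle,\qquad G(u,v)=\int M(u,y)M(y,v)\,d\nu(y)=\langle T_U^2u,T_U^2v\rangle,$$

$$\rho(u,v)=G(u,u)+G(v,v)-2G(u,v)=\|T_U^2(u-v)\|^2 .$$

**Lemma 1 (Row space).** *The kernel $M$ is continuous, and $\sqrt\rho$ is a metric inducing the topology of $S_U$. The measure space $(S_U,\nu)$ and the kernel $M$, up to null sets, determine $U$ up to equivalence.*

*Proof.* Continuity holds because $T_U$ is compact. Almost every row is orthogonal to $\ker T_U$, so $S_U\subset(\ker T_U)^\perp$, where $T_U^2$ is injective. Thus $\sqrt\rho$ is a continuous metric on a compact space, and it induces the topology.

An eigenfunction $\phi_i$ with eigenvalue $\lambda_i\neq0$ is a function of the row, since $\phi_i(x)=\langle u_x,\phi_i\rangle/\lambda_i$. On $L^2(\nu)$ we have $M=\sum\lambda_i^3\phi_i\otimes\phi_i$. Hence $U=\sum\lambda_i\phi_i\otimes\phi_i$ is the pullback of the unique self-adjoint cube root of $M$. ∎

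**Features.** Take a multigraph, with loops allowed, some of whose nodes are roots. Multiply $M$ over its edges and integrate the non-root nodes against $\nu$. We call the resulting function of the roots a *monomial*. Its *order* is the number of edges. A *feature* is a real linear combination of monomials, and its order is the largest of their orders.

A feature is a formula that can be evaluated in any graphon, where it gives a continuous function. Features are closed under products and under integration of a variable. Both $G$ and $\rho$ are features. Replacing each edge by a path of length three shows that a monomial without roots is the density of a simple graph in $U$.

Now let $W$ be piecewise polynomial. Its row map is continuous in $L^2$ except at finitely many points, where it has one-sided limits. Cut $[0,1]$ at these points to obtain a disjoint union $\Omega$ of closed intervals. Then $S_W$ is the image of $\Omega$, and we regard features of $W$ as continuous functions on powers of $\Omega$. They are piecewise polynomial, because integrating a polynomial between affine limits gives a polynomial. This remains true when some roots are fixed.

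We say that $z\in S_U^m$ *matches* $\zeta\in\Omega^m$ *to order $L$* if all monomials with $m$ roots and order at most $L$ have the same value at $z$ as at $\zeta$. We allow $m=0$. An *anchored* feature has $m$ roots fixed, at $\zeta$ in $W$ and at $z$ in $U$. We omit the anchors from the notation.

**Lemma 2 (Algebraic tools).**

(a) *Suppose an anchored feature of order $L$ vanishes identically in $W$. If $z$ matches $\zeta$ to order $2L$, then it vanishes identically in $U$.*

(b) *Any $n+1$ continuous piecewise polynomial functions $r,g_1,\dots,g_n$ of $n$ variables satisfy a nonzero polynomial relation. Moreover, there is a polynomial $H$ with $H(0,\cdot)\not\equiv0$ and $r\cdot H(r,g_1,\dots,g_n)\equiv0$.*

(c) *Let $Q(a,\xi)$ be a nonzero real polynomial, with $a\in\mathbb R^n$ and $\xi\in\mathbb R$. There is a nonzero polynomial $\Delta(a)$ such that, over each component of $\{\Delta\ne0\}$, the real roots of $Q(a,\cdot)$ are finitely many continuous functions with disjoint graphs. On an open box, only finitely many continuous functions $\xi(a)$ satisfy $Q(a,\xi(a))\equiv0$.*

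*Proof.* (a) The integral of the square of the feature over its free variables is zero in $W$, hence in $U$. The feature is continuous and $\nu$ has full support.

(b) On each cell, $n+1$ polynomials in $n$ variables are algebraically dependent. Multiply together one relation for each cell. To obtain $H$, divide this product by the largest power of its first variable that divides it.

(c) Let $\Delta$ be the product of the leading coefficient and the discriminant in $\xi$ of the squarefree part of $Q$. (If $Q$ does not involve $\xi$, take $\Delta=Q$.) The first claim follows from the continuity of simple roots. Inside a box, $\{\Delta\ne0\}$ is dense and semialgebraic, so it has finitely many components. A continuous solution chooses one root on each. ∎

**Lemma 3 (Creases).** *Conditions 2 and 3 of Theorem 1 are equivalent. If they hold and the rows over an interval span a finite-dimensional space, then the rows are constant on a subinterval.*

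*Proof.* Cut $[0,1]$ into finitely many open intervals over which the lines of the arrangement, including $y=0$ and $y=1$, are not vertical and do not cross. If there is no oblique crease over such an interval, then $W$ is polynomial in $x$ there. The interval is then either free or has constant rows.

If there is an oblique crease $y=\ell(x)$, then for all but finitely many $x$ the row at $x$ has a breakpoint at $\ell(x)$. In the span of finitely many rows, all breakpoints belong to one finite set. So the rows over any subinterval span an infinite-dimensional space, and no subinterval is free. Both assertions follow. ∎

In Sections A.2 and A.3 we assume that $W$ has no free interval.

### A.2 Local coordinates

**Lemma 4 (Local curves).** *Let $f$ be a one-variable feature anchored at $\zeta$, equal in $W$ to a non-constant polynomial $\bar f$ on an open interval. After finitely many points are removed, each remaining subinterval $I$ has constants $L,N,w>0$ and a function $\delta:I\to(0,\infty)$ with the following property.*

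*If $s\in I$ and $(z,x)$ in a graphon $U$ matches $(\zeta,s)$ to order $L$, then there is a continuous curve $\gamma:[s-\delta(s),s+\delta(s)]\to S_U$ such that*

- *$\gamma(s)=x$ and $f(\gamma(v))=\bar f(v)$ for all $v$;*
- *the restriction of $\nu$ to the image of $\gamma$ is $\gamma_*(w\,dv)$ plus at most $N$ atoms.*

The essential point is that $L$ does not depend on $s$.

*Proof.* We construct the half of the curve to the right of $s$. The left half is symmetric and has the same constant $w$, defined in (5).

We will cut $I$ at finitely many points several times, and treat the parts separately. "For $t$ near $s$" means for $s<t<s+\epsilon(s)$, where $\epsilon$ is a positive continuous function on $I$ that we may shrink. We use finitely many features, whose coefficients are polynomials in the real number $s$. One order $L$ therefore suffices for all uses of matching and of Lemma 2(a). In $W$, the base point $x$ is $s$ itself.

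**(i) A singularity on the diagonal.** Take an arrangement of lines for the function $G$ of $W$. Include the diagonal, and the horizontal lines at the breakpoints of $f$ and at the endpoints of the intervals of $\Omega$. Cut $I$ so that the lines over $I$ are non-crossing graphs of affine functions $\ell$. They divide $I\times\Omega$ into trapezoids. Let $\Theta(s,t)$ be the polynomial equal to $G(s,t)$ for $t$ near $s$.

The polynomial $\Theta$ is not symmetric. Otherwise $G$ would be a single polynomial on $I'\times I'$ for a small interval $I'$. The vectors $T_W^2u_s$, $s\in I'$, would then span a finite-dimensional space, and so would the rows $u_s$, by injectivity. By Lemma 3 the rows, and hence $f$, would be constant on a subinterval.

Put $R(a,c)=\Theta(a,a)+\Theta(c,c)-2\Theta(a,c)$. Then $R(a,a)=0$, and $\rho(s,t)=R(s,t)$ for $t$ near $s$.

**(ii) A feature supported on strips.** For $t$ near $s$, the sets $\ell([s,t])$ are pairwise disjoint. For oblique $\ell$, call $\ell((s,t))$ a *strip*. Consider

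$$\Phi(s,y,t)=\big(s,\ f(y),\ f(t),\ G(s,y),\ G(s,t),\ G(t,y)\big).$$

On the main strip $s<y<t$, this is the polynomial map

$$\Phi_0=\big(s,\ \bar f(y),\ \bar f(t),\ \Theta(s,y),\ \Theta(s,t),\ \Theta(y,t)\big).$$

If $y$ lies outside all the sets $\ell([s,t])$, then $(s,y)$ and $(t,y)$ lie in one trapezoid $\sigma$. There $G$ is a polynomial $B$, the function $f(y)$ is a polynomial $f_\sigma(y)$, and $\Phi$ equals

$$\Phi_\sigma=\big(s,\ f_\sigma(y),\ \bar f(t),\ B(s,y),\ \Theta(s,t),\ B(t,y)\big).$$

We claim that the Zariski closure of $\Phi_\sigma(\mathbb C^3)$ does not contain $\Phi_0(\mathbb C^3)$. Suppose it does. The image of $\Phi_0$ has dimension three, so the two closures coincide. Near a generic point, $\Phi_\sigma^{-1}\circ\Phi_0$ then has a holomorphic branch $(s,y,t)\mapsto(s,\tilde y,\tilde t)$. The equations $f_\sigma(\tilde y)=\bar f(y)$ and $\bar f(\tilde t)=\bar f(t)$ show that $\tilde y$ is a non-constant function of $y$ alone, and $\tilde t$ a non-constant function of $t$ alone. The other coordinates give

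$$B(s,\tilde y)=\Theta(s,y),\qquad \Theta(s,\tilde t)=\Theta(s,t),\qquad B(\tilde t,\tilde y)=\Theta(y,t).$$

The first two equations are polynomial in $s$, so they hold for all $s\in\mathbb C$. Therefore

$$\Theta(\tilde t,y)=B(\tilde t,\tilde y)=\Theta(y,t)=\Theta(y,\tilde t).$$

This makes $\Theta$ symmetric, and the claim follows.

For each $\sigma$, choose a real polynomial that vanishes on the image of $\Phi_\sigma$ but not on that of $\Phi_0$. Let $E$ be their product. For a real number $a$ and points $x,y,y'$ of any row space, define

$$e(a;x,y,y')=E\big(a,f(y),f(y'),G(x,y),G(x,y'),G(y',y)\big).$$

In $W$, for $t$ near $s$, the function $y\mapsto e(s;s,y,t)$ vanishes outside the strips, including at their endpoints by continuity. At $y=\ell(v)$ with $s<v<t$, it equals a polynomial $e_\ell(s,v,t)$. On the main strip this polynomial is nonzero.

**(iii) The latent position is a ratio of features.** For $i=1,2$, put

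$$J_i(a;x,y')=\int e(a;x,y,y')^{2i}\,d\nu(y)\ \ge 0 .$$

In $W$, for $t$ near $s$,

$$J_i(s;s,t)=\Lambda_i(s,t):=\sum_\ell|\ell'|\int_s^t e_\ell(s,v,t)^{2i}\,dv .\tag{2}$$

The right side defines a polynomial on $\mathbb R^2$, and its form shows that

$$\Lambda_1(a,c)>0\ \Longrightarrow\ a<c\qquad\text{for all real }a,c.\tag{3}$$

Let $d$ be the largest total degree in $(v,t)$ of the $e_\ell$, and let $e_\ell^{\rm top}$ be their homogeneous parts of degree $d$ in $(v,t)$. The coefficient of $t^{2id+1}$ in $\Lambda_i$ is

$$\sum_\ell|\ell'|\int_0^1e^{\rm top}_\ell(s,v,1)^{2i}\,dv,$$

which is a nonzero polynomial in $s$. Over the field $\mathbb K=\mathbb R(s)$, the polynomials $\Lambda_1$ and $\Lambda_2$ thus have the coprime degrees $2d+1$ and $4d+1$ in $t$. The index $[\mathbb K(t):\mathbb K(\Lambda_1,\Lambda_2)]$ divides both, so it equals one. Hence $t$ is a ratio of two polynomials in $s,\Lambda_1,\Lambda_2$.

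Substitute $J_i(s;x,y)$ for $\Lambda_i$ in the numerator and denominator. This gives features $q(y)$ and $p(y)$. Define

$$\tau(y)=q(y)/p(y)\qquad\text{where }p(y)\ne0 .$$

In $W$, for $t$ near $s$, the function $p(t)$ is a nonzero polynomial $\bar p(t)$, and $\tau(t)=t$ wherever it is defined. Here and below we suppress the polynomial dependence on $s$.

**(iv) A feature that detects order.** Consider the three equations

$$\begin{aligned}
J_1(s;x,y)&=\Lambda_1(s,\tau(y)),\\
J_1(\tau(y);y,y')&=\Lambda_1(\tau(y),\tau(y')),\\
\rho(x,y)&=R(s,\tau(y)).
\end{aligned}$$

Let $r$ be the sum of their squared defects, multiplied by a power of $p(y)p(y')$ that clears the denominators. In $W$, the feature $r$ vanishes for $s<y<y'$ with $y'$ near $s$. Apply Lemma 2(b) to the functions $r,s,f(y),f(y')$ on $I\times\Omega^2$. We obtain a feature $H$ with $rH\equiv0$ that is a nonzero polynomial on the main strip. Define

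$$b(y,y')=e(s;x,y,y')\;H\;J_1(s;x,y)\;J_1(\tau(y);y,y')\;\big(p(y)p(y')\big)^{n},$$

with $n$ so large that $b$ is a feature and vanishes where $p(y)p(y')=0$.

The identity $rH\equiv0$ also holds in $U$. Where $b\neq0$, the three equations therefore hold and both values of $J_1$ are positive. By (3), *in both $W$ and $U$,*

$$b(y,y')\ne0\ \Longrightarrow\ s<\tau(y)<\tau(y')\ \text{ and }\ \rho(x,y)=R(s,\tau(y)).\tag{4}$$

Call an oblique line $\ell$ a *twin line* if $\rho(v,\ell(v))\equiv0$ on $I$, so that $v$ and $\ell(v)$ have the same row. After cutting $I$, every other oblique line has $\rho(v,\ell(v))>0$ throughout $I$. Put

$$w=\sum_{\ell\text{ twin}}|\ell'|\ \ge1.\tag{5}$$

Suppose that $b(y,t)\ne0$ in $W$, with $y$ in the strip of $\ell$. By (4), $\rho(s,y)=R(s,v)$ for some $v\in(s,t)$. As $t\downarrow s$, the right side tends to $0$ and the left side to $\rho(s,\ell(s))$, locally uniformly in $s$. After shrinking $\epsilon$, the line $\ell$ must therefore be a twin line.

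So there is a nonzero polynomial $\omega$ such that, in $W$ and for $t$ near $s$,

$$b(y,t)=\begin{cases}\omega(v,t)&\text{if }y=\ell(v)\text{ with }\ell\text{ a twin line and }s<v<t,\\0&\text{otherwise.}\end{cases}\tag{6}$$

By continuity, $\omega(v,v)\equiv0$.

**(v) A second point in $U$.** Write $D(t)=\{y:b(y,t)\ne0\}$ and

$$\kappa(v,c)=\omega(v,c)\,\omega(c,v),\qquad K=\kappa^2 .$$

For $y,y'\in D(t)$, abbreviate $v=\tau(y)$ and $c=\tau(y')$. In $W$, for $t$ near $s$, equation (6) gives

$$f(t)=\bar f(\tau(t)),\quad f(y)=\bar f(v),\quad p(y)=\bar p(v),\quad b(y,t)=\omega(v,\tau(t)),\tag{7}$$

$$\big(\rho(y,y')-R(v,c)\big)\big(\rho(y,y')-R(c,v)\big)=0,\tag{8}$$

$$b(y,y')\,\omega(c,v)+b(y',y)\,\omega(v,c)=\kappa(v,c).\tag{9}$$

Fix a large integer $n'$ and let $\pi(v)=\omega(v,\tau(t))^2\,\bar p(v)^{2n'}$. For $y'\in D(t)$ and $0\le j\le3\deg K$, equation (6) also gives

$$\int b(y,y')^2\,\omega(c,\tau(y))^2\,\tau(y)^j\,b(y,t)^2p(y)^{2n'}\,d\nu(y)=w\int_s^{c}K(v,c)\,v^j\pi(v)\,dv,\tag{10}$$

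$$\int \tau(y)^j\,b(y,t)^2p(y)^{2n'}\,d\nu(y)=w\int_s^{\tau(t)}v^j\pi(v)\,dv.\tag{11}$$

Here $n'$ is chosen to clear the denominators $p(y)$ inside the integrals.

Clear the remaining denominators in (7)–(11). Sum the squared defects, multiply by $b(y,t)^2b(y',t)^2$, and integrate over $y$ and $y'$. This gives a feature $r^*(t)$ that vanishes in $W$ for $t$ near $s$. In $U$, if $r^*(x')=0$ and $D(x')\neq\emptyset$, then (7)–(11) hold with $t=x'$ for all $y,y'\in D(x')$, by continuity and full support.

Apply Lemma 2(b) to $r^*,s,f(t)$ on $I\times\Omega$. We obtain a feature $H^*$ with $r^*H^*\equiv0$. The nonnegative feature

$$h(t)=H^*(t)^2\int b(y,t)^2\,d\nu(y)$$

is, in $W$ and for $t$ near $s$, a nonzero polynomial in $(s,t)$. Remove the finitely many $s$ for which this polynomial vanishes identically in $t$. For the remaining $s$, the polynomials $\omega$ and $\bar p$ are nonzero, and the ratio

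$$\theta(s)=\frac{\int h\,(f-\bar f(s))^2\,d\nu}{\int h\,d\nu}$$

is positive. Its numerator and denominator have the same values in $U$ as in $W$.

Hence some $x'\in S_U$ has $h(x')>0$ and $(f(x')-\bar f(s))^2\ge\theta(s)$. Then $r^*(x')=0$, and $D=D(x')$ is nonempty. Put $t_0=\tau(x')$. By (4), $\tau(D)\subset(s,t_0)$. By (7), $\omega(\cdot,t_0)\not\equiv0$ and $(\bar f(t_0)-\bar f(s))^2\ge\theta(s)$. It follows that $t_0\ge s+\delta(s)$ for some $\delta(s)>0$ that does not depend on $U$.

**(vi) The measure on $D$.** We now work in $U$. From (4) and (9), for $y,y'\in D$,

$$b(y,y')\,\omega(c,v)=\kappa(v,c)\,\mathbf 1[v<c].\tag{12}$$

Factor $K(v,c)=K_0(c)K_1(v,c)$, where both factors are squares of polynomials and $K_1(\cdot,c)\not\equiv0$ for every real $c$. Note that $K_1(c,c)\equiv0$. Let $\mu=\tau_*(\nu|_D)$, and define a signed measure on $(s,t_0)$ by

$$d\lambda=K_0(v)\,\pi(v)\,(d\mu-w\,dv).$$

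Let $C$ be the set of $c\in[s,t_0]$ such that

$$\int_{(s,c)}K_1(v,c)\,g(v)\,d\lambda(v)=0\quad\text{for all polynomials }g\text{ with }\deg g\le\deg K .$$

This set is closed, because $K_1(c,c)=0$. It contains $s$, and it contains $t_0$ by (7) and (11). By (7), (10) and (12), it contains every $c\in\tau(D)$ with $K_0(c)\ne0$.

Take $\alpha<\beta$ in $C$. Use $g=K_1(\cdot,\alpha)$ at $\beta$ and $g=K_1(\cdot,\beta)$ at $\alpha$, and subtract. This yields

$$\int_{(\alpha,\beta)}K_1(v,\alpha)K_1(v,\beta)\,d\lambda(v)=0.\tag{13}$$

If $(\alpha,\beta)$ were a gap of $C$, the measure $K_0\mu$ would vanish on it. The left side of (13) would then be strictly negative. Hence $C=[s,t_0]$, and (13) holds for all $\alpha<\beta$ in this interval.

Write $K_1(v,c)=(v-c)^{a}K_2(v,c)$, with $a$ even and $K_2(v,v)\not\equiv0$. Let $\chi$ be continuous with compact support in $(s,t_0)$. In (13) set $\beta=\alpha+\xi$, multiply by $\xi^{-2a-1}\chi(\alpha)$, and integrate over $\alpha$. By Fubini's theorem and uniform continuity, letting $\xi\downarrow0$ gives

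$$\Big(\int_0^1u^a(1-u)^a\,du\Big)\int\chi(v)\,K_2(v,v)^2\,d\lambda(v)=0 .$$

Thus $\mu=w\,dv$ on $(s,t_0)$, outside the zeros of $K_0(v)\pi(v)K_2(v,v)$. The number of these zeros is bounded independently of $U$ and $s$.

In particular, $\tau(D)$ is dense in $[s,t_0]$. By (8) and Lemma 1, $\tau$ is injective on $D$ and its inverse is uniformly continuous. The inverse extends to a continuous curve $\gamma:[s,t_0]\to S_U$. By (4), $\gamma(s)=x$. By (7) and continuity, $f(\gamma(v))=\bar f(v)$ and $b(\gamma(v),x')=\omega(v,t_0)$ for all $v$.

So $\gamma(v)$ lies in $D$, with $\tau(\gamma(v))=v$, except at the boundedly many zeros of $\omega(\cdot,t_0)$. The measure along $\gamma$ therefore has the stated form. ∎

### A.3 Exact laws and anchors

**Lemma 5 (Exact laws).** *Let $\Psi$ be a finite vector of one-variable features anchored at $\zeta$. Let $f$ be a linear combination of its coordinates that, in $W$, is non-constant on every piece on which $\Psi$ is non-constant. There are an order $L$, a finite set $\Sigma\subset\mathbb R$, and a finite list of open intervals $I_j\subset\Omega$ and constants $w_j>0$, with $f$ injective on each $I_j$, such that the following hold whenever $z$ matches $\zeta$ to order $L$.*

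(a) *$\Psi$ has the same law in $U$ as in $W$.*

(b) *Up to a null set, $\{x\in S_U:f(x)\notin\Sigma\}$ is a disjoint union of continuous curves $\gamma_j:I_j\to S_U$. They satisfy $f\circ\gamma_j=f$ and carry the measures $(\gamma_j)_*(w_j\,dv)$.*

A generic linear combination has the property required of $f$. The list of intervals may contain repetitions.

*Proof.* Apply Lemma 4 to every piece on which $f$ is non-constant, and let $L_0$ be the largest resulting order. Extend $\Psi$ to a vector $\Psi'$ containing all anchored one-variable monomials of order at most $L_0$.

**Algebraic relations.** By Lemma 2(b), each coordinate $\psi$ of $\Psi'$ satisfies a nonzero relation $Q_\psi(f,\psi)=0$ in $W$. For large $L$ these relations hold in $U$.

We also need a nonzero polynomial $Q_\rho$ such that, in both graphons,

$$f(y)=f(y')=a\ \Longrightarrow\ Q_\rho(a,\rho(y,y'))=0.\tag{14}$$

Consider a cell of $\Omega^2$ on which $f(y)$, $f(y')$ and $\rho$ are polynomials. If the first two are non-constant, then $\mathbb R[y,y']$ is integral over $\mathbb R[f(y),f(y')]$, so $\rho$ satisfies a monic equation over this ring. Otherwise $f(y)-c$ or $f(y')-c$ vanishes on the cell, for a constant $c$. The product of these relations over all cells holds in $W$, and hence in $U$ for large $L$. It remains nonzero when $f(y)$ and $f(y')$ are replaced by one variable $a$. This gives (14).

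Let $\Sigma$ contain the zeros of the polynomials $\Delta$ that Lemma 2(c) assigns to $Q_\rho$ and to the $Q_\psi$. Add the values of $f$ on its constant pieces, at the endpoints and critical points of its other pieces, and at the points removed in Lemma 4.

The set $\Omega\setminus f^{-1}(\Sigma)$ is a finite union of open intervals $I$. Each is mapped by $f$ homeomorphically onto a component of $\mathbb R\setminus\Sigma$. By Lemma 2(c), any two of the arcs $\Psi'(I)$ are equal or disjoint. For the same reason, each arc is relatively open in the algebraic set $Z$ defined by the relations $Q_\psi$.

**Curves above one arc.** Fix such an interval $I$. Let $X$ be the set of $x\in S_U$ with $\Psi'(x)=\Psi'(s)$ for some $s\in I$. This $s$ is unique, and the map $X\to I$, $x\mapsto s$, is continuous and proper.

Lemma 4 gives a curve $\gamma$ through each $x\in X$. For $v\in I$ in its domain, both $\psi(\gamma(v))$ and $\psi(v)$ are continuous roots of $Q_\psi(f(v),\cdot)$. They agree at $s$, so they agree throughout. Hence $\gamma$ is a local section of $X\to I$.

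Zero is a root of $Q_\rho(a,\cdot)$ for every $a\in f(I)$, so the other roots are locally bounded away from zero. By (14), distinct points of a fiber are separated, locally uniformly over $I$. Every point of $X$ close to $x$ therefore lies on $\gamma$.

Thus $X\to I$ is a proper local homeomorphism, and so a finite covering. Since $I$ is an interval, $X$ is a disjoint union of some number $n\ge0$ of global sections. Each carries the measure $w\,dv$ plus atoms, which gives $n\le1/(w|I|)$.

A compact subinterval of $I$ is covered by finitely many intervals $(s-\delta(s),s+\delta(s))$, chosen independently of $U$. So the number of atoms above it is bounded independently of $U$.

**The number of curves.** Suppose that a value $n$ occurs for pairs $(U,z)$ matching to arbitrarily high order. The corresponding laws of $\Psi'$ lie in a fixed bounded part of $Z$, and their moments converge to those in $W$. Hence they converge weakly to the law in $W$.

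On the relatively open arc $\Psi'(I)$, this limit is $nw\,dv$ plus locally finitely many atoms. The law in $W$ has no atoms there, so it equals $nw\,dv$. This determines $n$. There are only finitely many other possible values, and a large $L$ excludes all of them, for every arc.

**The remaining mass.** We have shown that the law of $\Psi'$ in $U$ dominates the part of its law in $W$ on which $f\notin\Sigma$. The same then holds for $\Psi$. Subtract this common part from both laws of $\Psi$.

In $W$, what remains is supported on a finite set $Y$, by the choice of $f$. In $U$, what remains is a nonnegative measure. For large $L$ the two remainders have the same moments up to degree $2|Y|$. Integrating $\prod_{a\in Y}\|\Psi-a\|^2$ shows that the second is also supported on $Y$. Polynomial interpolation then shows that the masses agree. This proves (a).

By (a), the set $\{f\notin\Sigma\}$ has the same mass in both graphons. The measures $w\,dv$ on the sections already account for all of it, which proves (b). ∎

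**Lemma 6 (Anchors).** *For every $\zeta\in\Omega^m$ and every $L$ there is a $k$ with the following property. Any graphon $U$ with the same densities as $W$ on at most $k$ nodes has a tuple $z\in S_U^m$ that matches $\zeta$ to order $L$.*

*Proof.* We use induction on $m$. For $m=0$, the monomials of order at most $L$ are finitely many densities of simple graphs.

For the inductive step, let $\Psi$ list the one-variable monomials of order at most $L$ anchored at $\zeta_1,\dots,\zeta_{m-1}$. By induction, these anchors can be matched to the order required by Lemma 5. Then $\Psi$ has the same law in $U$ and $W$. By compactness and full support, the support of this law equals both $\Psi(S_U)$ and $\Psi(\Omega)$. Choose $z_m$ with $\Psi(z_m)=\Psi(\zeta_m)$. ∎

### A.4 Proof of Theorem 1

Conditions 2 and 3 are equivalent by Lemma 3.

**Condition 2 implies condition 1.** For $s\in\Omega$, the function $\rho(\cdot,s)$ is continuous, piecewise polynomial, and zero at $s$. On a small interval on either side of $s$, it is therefore a non-constant polynomial or identically zero.

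Finitely many of these neighborhoods cover $\Omega$. Take their centers as anchors $\zeta_1,\dots,\zeta_m$, and put

$$\Psi=\big(\rho(\cdot,\zeta_1),\dots,\rho(\cdot,\zeta_m)\big).$$

On any interval where $\Psi$ is constant, one of its coordinates is zero. Choose $f$ and $\Sigma$ as in Lemma 5.

Let $U$ have the same densities as $W$ on at most $k$ nodes, with $k$ large. By Lemma 6, it has anchors $z$ to which Lemma 5 applies. By Lemma 5(a), almost every $x$ with $f(x)\in\Sigma$ has $\rho(x,z_i)=0$ for some $i$, which means $x=z_i$. The masses $\nu(\{z_i\})$, the coincidences among the $z_i$, and the values $M(z_i,z_j)$ are the same as in $W$.

Together with Lemma 5(b), this identifies $(S_U,\nu)$, up to a null set, with a measure space that does not depend on $U$. It consists of the intervals $(I_j,w_j\,dv)$ and finitely many points.

By Lemma 2(b), there are nonzero polynomials $Q$ and $Q_i$ such that, in $W$,

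$$Q\big(f(x),f(y),M(x,y)\big)=0,\qquad Q_i\big(f(x),M(x,\zeta_i)\big)=0 .$$

For large $k$, Lemmas 6 and 2(a) let us choose $z$ so that these relations hold in $U$ as well. Parametrize each curve $\gamma_j$ by the value of $f$. Then each function $M(\gamma_i(\cdot),\gamma_j(\cdot))$ and $M(\gamma_j(\cdot),z_i)$ is a continuous solution of a fixed polynomial equation on a fixed box. By Lemma 2(c), each has only finitely many possibilities.

By Lemma 1, $U$ belongs to one of finitely many equivalence classes. For each class other than that of $W$, choose a motif whose density distinguishes it from $W$. Increasing $k$ to include these motifs shows that $W$ is finitely forcible.

**Condition 1 implies condition 2, and the last assertion.** Suppose that $I$ is free, and fix $k$. By (1) and symmetry, $W$ is a polynomial on $I\times I$. Modify $W$ on a null set so that it is symmetric and (1) holds for all $x\in I$ and all $y$. No modification is needed if $W$ is continuous.

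Pick $x_0\in I$. Since step functions are dense in $L^2(I)$, there is a step function $h$ supported on $I$ with $\int gh=g(x_0)$ for all polynomials $g$ of degree at most $dk$. For small $\varepsilon>0$,

$$\mu=(1-\varepsilon h)\,dx+\varepsilon\,\delta_{x_0}$$

is a probability measure whose continuous part has positive density. On $I$ it has the same moments as Lebesgue measure up to degree $dk$. Its quantile function $\varphi$ is continuous, piecewise linear, and equal to the identity outside $I$. Put

$$U(x,y)=W(\varphi(x),\varphi(y)).$$

This graphon is piecewise polynomial. It is continuous and piecewise linear if $W$ is.

If $F$ has at most $k$ nodes, the integrand of $t(F,W)$ is a polynomial of degree at most $dk$ in each variable, while that variable ranges over $I$. Replacing Lebesgue measure by $\mu$ one variable at a time gives $t(F,U)=t(F,W)$.

The probability that two independent rows coincide is $\mathbb P(\rho=0)$. It is the same for equivalent graphons, since the moments of $\rho$ are combinations of densities. In $W$, pairs with a point in $I$ contribute nothing to it, because the row map is finite-to-one on $I$. Rows at points outside $I$ are polynomials on $I$, so those that coincide in $W$ still coincide in $U$. In $U$, the interval $\varphi^{-1}(x_0)$ contributes an additional $\varepsilon^2$. Hence $U$ is not equivalent to $W$. ∎

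## B Proofs for Section 4

**Proof of Corollary 1.** By Theorem 1, $W$ is $k$-forcible for some $k$. For connected $F$, the density $t(F,\cdot)$ is the sum of $t'(F',\cdot)$ over the supergraphs $F'$ on the same nodes, all of which are connected. Densities also multiply over components. So the values $t'(F,W)$, $F\in\mathcal F$, determine $W$.

By compactness and continuity, there is an $\eta>0$ such that any graphon matching these values within $2\eta$ is within cut distance $\varepsilon$ of $W$.

The statistic $m_F$ has mean $t'(F,W)$. It is a function of $nP$ independent blocks of randomness, one per node. A block consists of the node's latent position and the uniform variables that decide its edges to earlier nodes. Changing one block changes $m_F$ by at most $k/(nP)$. McDiarmid's inequality gives

$$\mathbb P\big(|m_F-t'(F,W)|>\eta\big)\le2\exp(-2\eta^2nP/k^2).$$

A union bound and the triangle inequality finish the proof. ∎

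**Proof of Corollary 2.** With some probability $c>0$, the line $a_jx+b_jy+e_j=0$ crosses both vertical sides of the unit square. So with probability at least $1-(1-c)^m\ge1-e^{-cm}$, some neuron has such a line. Almost surely this line is oblique, it differs from the other $2m-1$ lines of the symmetrized network, and $c_j\ne0$. It is then an oblique crease across the whole square, and Theorem 1 applies. ∎

**Proof of Proposition 1.** We have

$$(h-|u|)_+=(u+h)_+-2u_++(u-h)_+ .$$

The diagonal is an oblique crease, so $W_h$ is finitely forcible by Theorem 1.

Let $U$ be the graphon on the disjoint union of an interval and a circle, each of length $1/2$. It equals $(h-\mathrm{dist})_+$ within each part and zero between the parts.

Let $F$ be connected with at most $k$ nodes, where $kh<1/2$. Every contributing placement of $F$ on a line has diameter less than $1/2$. Integrating out translations shows that an interval of length $a\ge1/2$ contributes $aA_F-B_F$, for constants $A_F$ and $B_F$.

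On the circle, each cycle of $F$ has total displacement less than $1/2$, so every contributing placement lifts to the line. The circle therefore contributes $A_F/2$, and

$$t(F,U)=\left(\tfrac12A_F-B_F\right)+\tfrac12A_F=t(F,W_h).$$

The same follows for disconnected $F$ by multiplicativity. However, $W_h$ is connected and $U$ is not, and connectedness is preserved by equivalence [8]. So $W_h$ is not $k$-forcible. ∎
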